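\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newcommand{\icode}[1]{\texttt{\small #1}}
\newcommand{\coll}{\mathsf{coll}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Ot}{\widetilde{O}}

\title{Unconditional Lower Bounds for $k$-Equivalence Relations\\
with Symmetries and for Matroid Incidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for $k$-Equivalence with Symmetries}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Collinearity ($k=2$) and cocyclicity ($k=3$) are $k$-equivalence relations, and Selsam and Han
showed how to decide such relations in polynomial time with an exponent that does not depend on $k$.
We prove that this saving is lost in two natural extensions.
First, suppose the input may declare that certain maps preserve the relation.
For every fixed $k\ge2$, entailment from the resulting laws is decidable in time $O(n^k\log^2 n)$
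on inputs of size $n$, and not in time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$.
Second, consider incidence in a fixed dimension $d\ge3$, with no declared maps and no assumption
of general position. Na\"ive saturation of the matroid laws takes time $O(n^{d+2})$, and no procedure
that is sound for matroids and refutes everything that saturation refutes runs in time
$O(n^{d-1-\varepsilon})$.
Both lower bounds hold for deterministic random-access machines and rest on no unproved hypothesis.
\end{abstract}

\section{Introduction}

A synthetic geometry prover that stores atoms one at a time may hold $n^3$ collinearities
and $n^4$ cocyclicities, and the exponent grows with the arity.
Selsam and Han~\cite{selsam} removed this growth for \emph{$k$-equivalence relations}:
by storing whole lines and circles, they process $n$ hypotheses in time $O(kn^2+n^3)$.
A prover needs more than this theory, however. It must carry facts along reflections, homotheties
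and inversions. In space it must reason about planes when some triples of points are collinear.
It is natural to hope that better data structures would extend the saving to these settings.

We show that they cannot.
Once the input may declare \emph{symmetries}, the optimal exponent is exactly $k$ for each fixed
$k\ge2$ (Theorem~\ref{thm:sym}), so it is $2$ for lines and $3$ for circles.
We then show that one extra dimension lets plain incidences imitate the symmetries we need.
As a result, in each fixed dimension $d\ge3$, every procedure that is sound for matroids and
as strong as na\"ive saturation has exponent at least $d-1$, while saturation itself has exponent
at most $d+2$ (Theorem~\ref{thm:inc}).
Even for points, lines and planes in three dimensions, this rules out time $O(n^{2-\varepsilon})$.

The lower bounds are unconditional. They apply to all deterministic algorithms on a word RAM,
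whatever their data structures and whether or not they produce proofs.
As in~\cite{selsam}, entailment means entailment from the abstract laws.
We make no claim about provers that use further properties of real coordinates.

\section{$k$-Equivalence Relations with Symmetries}

Terms denote distinct points. We can therefore regard a permutation-invariant $(k+1)$-ary relation $R$
as a predicate on sets of $k+1$ terms. We write $X+a$ for $X\cup\{a\}$ and $X-c$ for $X\setminus\{c\}$.

\begin{definition}[Symmetry]
The predicate $R$ is a \emph{$k$-equivalence relation} if it satisfies the first law below.
An injective partial map $f$ on terms is a \emph{symmetry} of $R$ if it satisfies the second.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
$k$-transitivity & $R(X+a)\wedge R(X+b)\implies R(X-c+a+b)$ & $|X|=k$, $c\in X$, distinct $a,b\notin X$\\
\hline
$f$-invariance & $R(X)\iff R(f(X))$ & $|X|=k+1$, $X\subseteq\dom f$\\
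\hline
\end{tabular}
\end{center}
\end{definition}

For example, a reflection gives a symmetry of $\coll$ whose domain consists of the named points
whose mirror images are also named.

\begin{definition}[$\Sym_k$]
An instance of $\Sym_k$ consists of $R$-atoms called hypotheses, injective partial maps given as
lists of pairs, and a query atom. Its size $n$ is the number of occurrences of terms.
A \emph{model} is a $k$-equivalence relation that satisfies the hypotheses and has every listed map
as a symmetry. The query is \emph{entailed} if it holds in all models.
\end{definition}

Throughout, $k\ge2$ is fixed, constants may depend on $k$, and $\Ot$ hides polylogarithmic factors.
Algorithms run on a deterministic RAM with words of logarithmic length and the usual instructions.

\section{Basic Properties}

A \emph{packing} is a family of sets, called \emph{blocks}, each with at least $k+1$ terms,
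any two of which share at most $k-1$ terms. The blocks are the active $k$-sets of~\cite{selsam}.

\begin{lemma}[\cite{hartmanis,selsam}]\label{lem:packing}
The $(k+1)$-subsets of the blocks of a packing form a $k$-equivalence relation, and every
$k$-equivalence relation on a finite set of terms arises in this way.
\end{lemma}

Call a set of $k$ terms a \emph{handle}. Given $R$, let $[B]$ be the block that contains the handle $B$,
or $B$ itself if there is none. Since a handle lies in at most one block,
\begin{equation}\label{eq:handles}
[B]=[B']\iff\text{every $(k+1)$-subset of $B\cup B'$ satisfies $R$.}
\end{equation}

We also need the time hierarchy theorem. Cook and Reckhow proved it for a RAM with logarithmic cost.
That machine and the word RAM simulate each other with polylogarithmic overhead, which gives the
following form.

\begin{lemma}[\cite{cook}]\label{lem:hierarchy}
For $1\le a<b$, some language is decidable in time $O(N^b)$ on inputs of length $N$ but not in time $O(N^a)$.
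\end{lemma}

\section{Deciding $k$-Equivalence Relations with Symmetries}

\subsection{Procedure}

We run congruence closure~\cite{downey} on the $O(n^k)$ handles.
First add the inverse of every listed map to the list.
We keep a union-find partition of the handles, in which each class has three fields:
\begin{enumerate}
\item \icode{core}: a set of terms.
\item \icode{pending}: a list of terms waiting to join the core.
\item \icode{reps}: a dictionary that gives, for each map $f$, one handle of the class contained in $\dom f$, if there is one.
\end{enumerate}
Initially each handle $B$ is its own class, with core $B$ and nothing pending.
For each hypothesis we put a pair of different handles contained in it on a queue.
We then repeat the following steps until neither applies.

\paragraph{Merge.} Remove a pair from the queue. If its handles lie in different classes, absorb the
class with fewer handles into the other, breaking ties arbitrarily.
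Append the core and pending list of the absorbed class to the pending list of the survivor.
For each entry $f\mapsto B$ of the absorbed class, enqueue $(f(B),f(B'))$ if the survivor has an entry
$f\mapsto B'$, and otherwise move the entry to the survivor.

\paragraph{Grow.} This step applies only when the queue is empty. Remove a term $p$ from the pending list
of some class. If $p$ is not in the core, add it, and enqueue $(B_0,B)$ for every handle $B\ni p$
in the new core, where $B_0$ is a fixed handle of the class.

\medskip
Finally, we report that the query is entailed if two different handles contained in it lie in the same class.

\begin{lemma}\label{lem:upper}
The procedure decides $\Sym_k$ in time $O(n^k\log^2n)$.
\end{lemma}

\begin{proof}
Fix a model. By induction, $[B]=[B']$ whenever $B$ and $B'$ are in one class or are enqueued together,
and the core and pending terms of the class of $B$ lie in $[B]$.
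For the pairs enqueued by Merge, this follows from \eqref{eq:handles} and $f$-invariance.
Thus positive answers are correct.

Every handle of a class consists of core and pending terms of that class.
Whenever the queue is empty, every handle inside a core belongs to the class of that core,
and equivalent handles inside $\dom f$ have equivalent images under $f$.
So at the end each class consists of exactly the handles inside its core.
The cores with more than $k$ terms then form a packing, and its relation is a model.
Thus negative answers are correct.

The class of a handle at least doubles whenever it is absorbed.
Hence the sizes of the absorbed classes sum to $O(n^k\log n)$.
There are at most $\sum_f|\dom f|^k=O(n^k)$ dictionary entries, and each is processed $O(\log n)$ times.
Now consider a core that has grown to $s>k$ terms when its class is absorbed or the procedure ends.
Growing it enqueued at most $\binom sk\le(k+1)\binom{s-1}k$ pairs in total.
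Just before the last term was added, the queue was empty, so the class already had at least $\binom{s-1}k$ handles.
We can therefore charge these pairs, and the terms of any absorbed core, to the size of the class.
This gives $O(n^k\log n)$ operations, each taking time $O(\log n)$ with balanced trees. \qed
\end{proof}

\subsection{Example}

Without symmetries there are never more blocks than hypotheses. With symmetries this fails badly.
Take $k=2$, terms $a_i,b_i,c_i$ for $i\in\mathbb Z_q$, the single hypothesis $\coll(a_0,b_0,c_0)$, and two maps:
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
$f$ & $a_i\mapsto a_{i+1}$ & $b_i\mapsto b_i$ & $c_i\mapsto c_{i+1}$\\ \hline
$g$ & $a_i\mapsto a_i$ & $b_i\mapsto b_{i+1}$ & $c_i\mapsto c_{i+1}$\\ \hline
\end{tabular}
\end{center}
This input has size $O(q)$ and entails $q^2$ different lines $\{a_i,b_j,c_{i+j}\}$.
That alone proves no lower bound, because a procedure might describe these lines by a formula.
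To exclude every such shortcut, we make the entailed blocks carry out an arbitrary computation.

\subsection{Periodic programs}

A \emph{periodic program} has finitely many propositions, finitely many \emph{facts} $A(x)$ with $x\in\mathbb Z$,
and finitely many \emph{rules}
\[ \forall x\in\mathbb Z.\quad A(x+o)\wedge B(x+o')\implies C(x) \]
with integer \emph{offsets} $o,o'$. We say that $A(x)$ is \emph{true} if it follows from the facts by the rules.
The program is \emph{plain} if, in every rule, either the two premises are identical,
or $C$ appears in no fact and concludes no other rule.
We can make any program plain by sending each rule through a fresh proposition $C'$ and adding
$C'(x)\wedge C'(x)\implies C(x)$.
In a plain program, \emph{no instance of a rule has exactly two of its three atoms true}.

\begin{lemma}\label{lem:simulate}
Fix a RAM that runs in time $O(N^k)$. From an input of $N$ bits we can compute, in time $\Ot(N)$,
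a plain periodic program, an atom $G(x_0)$ and a number $L=\Ot(N^k)$ such that:
\begin{enumerate}
\item the program has $(\log N)^{O(1)}$ propositions and rules, and $\Ot(N)$ facts;
\item the offsets, the positions of all true atoms, and $x_0$ lie in $[-L,L]$;
\item $G(x_0)$ is true if and only if the machine accepts.
\end{enumerate}
\end{lemma}

\begin{proof}
A space-time tableau would square the running time, so we route the memory accesses instead.

\emph{Step 1: reading each state at most once.}
We rewrite the computation as a sequence of states $\sigma_0,\dots,\sigma_{T-1}$, where $T=\Ot(N^k)$ is a power of two.
Each state has $(\log N)^{O(1)}$ bits and includes its index $i$ and an \emph{address} $a_i$.
The next state is
\[ \sigma_{i+1}=F(\sigma_i,\beta_i,v_i), \]
where $F$ is a circuit of size $(\log N)^{O(1)}$.
The bit $\beta_i$ supplies the input during the first $\Ot(N)$ steps and is zero afterwards.
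Either $a_i<i$ and $v_i=\sigma_{a_i}$, or $a_i=T+i$ and $v_i=0$.
We require that \emph{the addresses $a_i$ are all different}.

To achieve this, keep the memory in a binary trie of depth $O(\log N)$, where a missing subtree is all zero.
Each node is stored in the state of the step that created it, and a pointer is the index of that step.
A memory access reads the nodes on one path from the root and collects them in the current state.
It then creates a new copy of the path, one node per step, from the leaf upwards.
The old copies become unreachable, so they are never read again.
The first steps load the input, and the machine idles after it halts.

\emph{Step 2: routing.}
Addresses have $W=\log_2T+1$ bits. For $0\le\ell\le W$, the \emph{$\ell$-bucket} of request $i$
is the interval of $W$-bit integers that share their top $\ell$ bits with $a_i$. Put
\[ p_\ell(i)=(\text{least element of this bucket})+|\{j<i: a_j\text{ lies in this bucket}\}|. \]
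Since the addresses are different, $p_\ell(i)$ lies in the bucket and $p_\ell$ is injective.
Also $p_0(i)=i$ and $p_W(i)=a_i$.

Request $i$ visits position $p_\ell(i)$ of a layer named $\ell$.
Let $b$ be the $(\ell+1)$st bit of $a_i$ from the top.
Between layers $\ell$ and $\ell+1$, the request passes through layers $(\ell,b,h)$ for $h=0,\dots,W$.
In layer $(\ell,b,h)$ its position takes the low $h$ bits from $p_{\ell+1}(i)$ and the other bits from $p_\ell(i)$.
Each hop changes the position by zero or by plus or minus a power of two.

No two requests visit the same position of the same layer.
Indeed, suppose $i<j$ meet in layer $(\ell,b,h)$.
Their common position lies in the $\ell$-bucket of each, so these buckets agree.
Since they share $b$, their $(\ell+1)$-buckets agree too. Hence
\[ 0<p_{\ell+1}(j)-p_{\ell+1}(i)\le p_\ell(j)-p_\ell(i)<2^h, \]
where the last inequality holds because $p_\ell(i)$ and $p_\ell(j)$ differ only in their low $h$ bits.
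But $p_{\ell+1}(i)$ and $p_{\ell+1}(j)$ agree in their low $h$ bits, a contradiction.

\emph{Step 3: registers.}
Each position has write-once registers for a state, an input bit, a packet and a reply in every layer,
and two counters in every layer $\ell<W$. They are filled as follows.
\begin{itemize}
\item The state $\sigma_i$ at position $i$ creates a packet in layer $0$.
A packet records its address, its position and, between layers $\ell$ and $\ell+1$, its target $p_{\ell+1}(i)$.
\item The counters at position $x$ of layer $\ell$ count the requests at positions up to $x$ in that bucket
that have $b=0$ and $b=1$. They are computed from the packet at $x$ and, unless $x$ is first in its bucket,
the counters at $x-1$. The latter belong to an earlier request.
The counters and the packet determine the target.
\item A packet determines its next hop, along which it is copied and updated.
\item In layer $W$, the reply to a packet at $x$ is the state at $x$ if $x<T$, and is zero otherwise.
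Replies are copied backwards along the hops determined by the packets.
\item The state, the input bit and the layer-$0$ reply at $i<T-1$ determine the state at $i+1$.
\end{itemize}
Facts supply $\sigma_0$ and the first $\Ot(N)$ input bits. Each later state sets its own input bit to zero.

All of this is expressed by $(\log N)^{O(1)}$ instructions of the following kind:
once certain registers at fixed offsets from $x$ have values, and those values pass a test,
write a function of them to a register at $x$.
The tests and functions are circuits of size $(\log N)^{O(1)}$.
Every instruction reads a state or a packet that tells it whether it applies.
As routes are disjoint, induction on the order of writing shows that no register receives a value other than
the intended one. Request $i$ waits only for $\sigma_0,\dots,\sigma_i$ and for earlier requests,
so induction on $i$ shows that every intended value is written.

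\emph{Step 4: rules.}
Represent each register bit and each wire of each instruction by two propositions, one for each value.
A binary gate becomes four rules. Pad each test so that its output wire waits for every argument bit,
and make the success of the test a premise of each write.
Registers are used only at positions in $[0,2T)$ and offsets have absolute value at most $2T$, so $L=4T$ suffices.
Let $G(T-1)$ say that the accepting bit of the last state is set, and make the program plain. \qed
\end{proof}

\subsection{Encoding programs}\label{sec:encode}

Take a program from Lemma~\ref{lem:simulate}. Let $q=\Ot(N)$ be the least integer with $q^k>4L$,
and let $q_1,\dots,q_{k+2}$ be the first $k+2$ primes that are at least $q$. They are all $O(q)$.
A \emph{gadget} is either a proposition or a pair $(\rho,\tau)$ of a rule $\rho$ and an index $\tau\in\{1,2,3\}$.
Indices in $\{1,2,3\}$ are added cyclically. The terms are divided into $k+2$ \emph{legs}:
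\begin{itemize}
\item for $j\in\{1,2,3\}$, leg $j$ has a \emph{port} $(g,j,z)$ for every gadget $g$ and every $z\in\mathbb Z_{q_j}$;
\item for $4\le i\le k+2$, leg $i$ has a \emph{shared term} $(i,z)$ for every $z\in\mathbb Z_{q_i}$.
\end{itemize}
A set of terms is \emph{rainbow} if it has at most one term on each leg.
For a gadget $g$ and $x\in\mathbb Z$, define the rainbow set
\[ K(g,x)=\{(g,j,x\bmod q_j):1\le j\le3\}\cup\{(i,x\bmod q_i):4\le i\le k+2\}. \]
Its \emph{side} $K_j(g,x)$ is obtained by removing the port on leg $j$, and has $k+1$ terms.
Two sides share $k$ terms, so by $k$-transitivity any two sides imply the third.

For a rule $\rho$ of the form $A(x+o)\wedge B(x+o')\implies C(x)$, we \emph{label} the sides
$\tau,\tau+1,\tau+2$ of the gadget $(\rho,\tau)$ by $(C,0)$, $(A,o)$ and $(B,o')$ respectively.
The instance of $\Sym_k$ is as follows.
\begin{enumerate}
\item Each fact $A(x)$ gives the three hypotheses $R(K_j(A,x))$.
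\item If side $j$ of a gadget $g$ has label $(A,o)$, we list the map
\[ (i,z)\mapsto(i,z+o)\quad(4\le i\le k+2),\qquad (g,j',z)\mapsto(A,j',z+o)\quad(j'\ne j). \]
It preserves legs, and it sends $K_j(g,x)$ to $K_j(A,x+o)$ for every $x$.
\item The query is $R(K_1(G,x_0))$.
\end{enumerate}
There are $(\log N)^{O(1)}$ maps, each of size $O(q)$.
So the instance has size $\Ot(N)$ and can be built in time $\Ot(N)$.

\begin{lemma}\label{lem:yes}
If $G(x_0)$ is true, the query follows from the hypotheses by moving sides along the listed maps
and their inverses, and by passing from two sides of a set $K(g,x)$ to the third.
\end{lemma}

\begin{proof}
We show by induction that all three sides of $K(C,x)$ follow whenever $C(x)$ is true. This is clear for facts.
Suppose the rule $\rho$ derives $C(x)$, and fix $\tau$.
By induction and two inverse maps, we obtain sides $\tau+1$ and $\tau+2$ of $K((\rho,\tau),x)$.
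These give side $\tau$, which the third map sends to $K_\tau(C,x)$. \qed
\end{proof}

\begin{lemma}\label{lem:no}
If $G(x_0)$ is not true, there is a model in which the query fails and all blocks are rainbow.
\end{lemma}

\begin{proof}
Say that side $j$ of a proposition $A$ is \emph{on at $x$} if $A(x)$ is true,
and that a side with label $(A,o)$ is on at $x$ if $A(x+o)$ is true.
This happens only for $|x|\le2L$.
Since the program is plain, each gadget has zero, one or three sides on at $x$.
If $g$ has three, take $K(g,x)$ as a block. If it has only side $j$, take $K_j(g,x)$.

Blocks of different gadgets have no port in common, so they share at most $k-1$ terms.
If $K(g,x)$ and $K(g,x')$ share $k$ terms, then $k$ of the primes divide $x-x'$.
For $|x|,|x'|\le2L$ this forces $x=x'$, because $q^k>4L$.
So the blocks form a packing, and by the same argument none of them contains $K_1(G,x_0)$.
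The hypotheses clearly hold.

It remains to check the map $f$ for a side $j$ of $g$ with label $(A,o)$.
A $(k+1)$-subset of a block contains at least two ports.
So a $(k+1)$-subset of $\dom f$ lies in a block exactly when it equals $K_j(g,x)$ for some $x$ with $A(x+o)$ true.
Likewise, a $(k+1)$-subset of the range of $f$ lies in a block exactly when it equals $K_j(A,x+o)$ for such an $x$.
The map $f$ matches these two families, so it is a symmetry. \qed
\end{proof}

\subsection{Asymptotics}

\begin{theorem}[Exact Exponent]\label{thm:sym}
Fix $k\ge2$. On a deterministic word RAM, $\Sym_k$ is decidable in time $O(n^k\log^2n)$,
and is not decidable in time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}.
By Lemmas~\ref{lem:simulate}--\ref{lem:no}, every language decidable in time $O(N^k)$
reduces to $\Sym_k$ in time $\Ot(N)$.
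We may assume $\varepsilon<1$. An $O(n^{k-\varepsilon})$ algorithm would then decide every such language
in time $O(N^{k-\varepsilon/2})$, contrary to Lemma~\ref{lem:hierarchy}. \qed
\end{proof}

\section{Deciding Incidence in Higher Dimensions}

We now remove symmetries from the language.
In dimension $d$, let the atom $D(X)$, for $1\le|X|\le d+1$, say that the points of $X$ are affinely dependent.
For $d=3$, these atoms express coincidence, collinearity and coplanarity. They obey the following laws,
where $1\le|X|\le d$, $c\in X$, and $a,b\notin X$ are distinct.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Points & $\neg D(\{a\})$\\ \hline
Monotonicity & $D(X)\implies D(X+a)$\\ \hline
Guarded transitivity & $D(X+a)\wedge D(X+b)\wedge\neg D(X)\implies D(X-c+a+b)$\\ \hline
\end{tabular}
\end{center}
If the points are in \emph{general position}, meaning that no $d$ of them are dependent,
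the guard always holds and $D$ is a $d$-equivalence relation.

The laws hold in every matroid without loops, with $D(X)$ read as $r(X)<|X|$.
Recall~\cite{whitney} that an integer-valued set function $r$ is the rank function of a \emph{matroid}
if $r(\emptyset)=0$ and
\begin{enumerate}
\item[(M1)] $r(S)\le r(S+x)\le r(S)+1$;
\item[(M2)] $r(S+x)=r(S+y)=r(S)$ implies $r(S+x+y)=r(S)$.
\end{enumerate}
We say that $S$ \emph{spans} $x$ if $r(S+x)=r(S)$. Every superset of $S$ then spans $x$ too.
A matroid is \emph{simple} if no set of one or two points is dependent.

\subsection{The na\"ive procedure}

Given $n$ literals of the form $D(X)$ or $\neg D(X)$, \emph{saturation} writes every instance of the laws
over their terms as a clause and runs unit propagation.
It \emph{refutes} the input if it derives a literal and its negation.
There are $O(n^{d+2})$ clauses, so it takes time $O(n^{d+2})$.
We need to know that saturation can slide a point along a line.

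\begin{lemma}\label{lem:slide}
Suppose saturation derives $D(\{p,e,e'\})$ and $\neg D(\{p,e'\})$.
Let $S$ be a set of at most $d$ terms with $p\in S$ and $e,e'\notin S$.
\begin{enumerate}
\item[(a)] If it derives $\neg D(S+e)$, then it derives $\neg D(S+e')$.
\item[(b)] If it derives $D(S+e)$, and $\neg D(S-j+e)$ for some $j\in S-p$, then it derives $D(S+e')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we derive $\neg D(S_0+e')$ for sets $S_0$ growing from $\{p\}$ to $S$.
To add $j$ to $S_0$, use guarded transitivity with $X=S_0+e'$, $a=j$, $b=e$ and $c=e'$.
We have $\neg D(X)$ by induction, and monotonicity gives $D(X+e)$ and $\neg D(S_0+j+e)$.
Unit propagation yields $\neg D(X+j)$.

For (b), use guarded transitivity with $X=S-j+e$, $a=j$, $b=e'$ and $c=e$.
The premise $D(X+e')$ follows by monotonicity, and the other two are given. \qed
\end{proof}

\subsection{Replacing symmetries by perspectivities}

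Let $d=k+1$, and take the instance of Section~\ref{sec:encode}.
We place its terms in one hyperplane and write each map as a composition of three central projections
between hyperplanes.

The \emph{sheet} $H_0$ holds the original terms.
For each listed map $f$, two new sheets $H_f^1$ and $H_f^2$ hold copies $e^1$ and $e^2$ of the terms $e\in\dom f$.
Copies keep their legs. We call the original terms and their copies \emph{ordinary} points.
Each $f$ gives three \emph{links}, each defined on all ordinary points of its source sheet:
\[ H_f^1\to H_0,\ e^1\mapsto e;\qquad H_f^1\to H_f^2,\ e^1\mapsto e^2;\qquad H_f^2\to H_0,\ e^2\mapsto f(e). \]
We use three so that \emph{no two links join the same pair of sheets}.
Each sheet $H$ also contains a new point $s_H$, its \emph{tip}.
Each link $\lambda$ has a new point $t_\lambda$, its \emph{center}, which lies in no sheet.
In each sheet, choose one \emph{reference} point on every leg that occurs there.
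Rainbow sets will always consist of ordinary points. We assert the following literals.
\begin{enumerate}
\item For each ordinary $e\in H$: $\neg D(\{s_H,e\})$, and also $D(\{s_H,e_0,e\})$ if the reference $e_0$ on its leg differs from $e$.
\item For each set $I$ of $k+1$ references of $H$: $D(I+s_H)$.
\item For each set $I$ of $k$ references of $H$ and each link $\lambda$ to or from $H$: $\neg D(I+s_H+t_\lambda)$.
\item Whenever $\lambda$ sends $e$ to $e'$: $D(\{t_\lambda,e,e'\})$, $\neg D(\{t_\lambda,e\})$ and $\neg D(\{t_\lambda,e'\})$.
\item For each hypothesis $R(X)$: $D(X)$. For the query $R(X)$: $\neg D(X)$.
\end{enumerate}
Call this list $\Lambda$. It has $\Ot(N)$ literals and can be built in time $\Ot(N)$.

\subsection{Producing refutations}

\begin{lemma}\label{lem:refute}
If $G(x_0)$ is true, saturation refutes $\Lambda$.
\end{lemma}

\begin{proof}
Fix a sheet $H$ and a link $\lambda$ to or from it.
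Start from the literals of type 3 and replace references one at a time, using Lemma~\ref{lem:slide}(a) with $p=s_H$.
This derives
\begin{equation}\label{eq:indep}
\neg D(I+s_H+t_\lambda)\qquad\text{for every rainbow $I\subseteq H$ with $|I|=k$,}
\end{equation}
and monotonicity extends this to all nonempty subsets.
These literals supply the side condition of Lemma~\ref{lem:slide}(b), so the literals of type 2 give
\begin{equation}\label{eq:dep}
D(Y+s_H)\qquad\text{for every rainbow $Y\subseteq H$ with $|Y|=k+1$.}
\end{equation}

Now let $\lambda$ match, in either direction, a rainbow set $Y\subseteq H$ of $k+1$ points with $Y'\subseteq H'$.
We claim that $D(Y)$ yields $D(Y')$. Write $t=t_\lambda$.
For each $k$-subset $I$ of $Y$ we have $\neg D(I+t)$ by \eqref{eq:indep}.
By Lemma~\ref{lem:slide}(a) with $p=t$, this persists when any points of $I$ are replaced by their partners in $Y'$.
So, starting from $D(Y+t)$, Lemma~\ref{lem:slide}(b) replaces the points of $Y$ one at a time and gives $D(Y'+t)$.
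Pick $c\in Y'$ and consider the clause
\[ D(Y'+t)\wedge D(Y'+s_{H'})\wedge\neg D(Y')\implies D(Y'-c+t+s_{H'}). \]
Its second premise is \eqref{eq:dep} and its conclusion is negated by \eqref{eq:indep}, both applied in $H'$.
Unit propagation yields $D(Y')$, as claimed.

Three uses of the claim move a side along a listed map or its inverse.
Two sides of $K(g,x)$ give the third by guarded transitivity, since their intersection is a rainbow set
of $k$ points and \eqref{eq:indep} supplies the guard.
By Lemma~\ref{lem:yes}, saturation derives $D$ of the query set, whose negation is in $\Lambda$. \qed
\end{proof}

\subsection{Producing models}

The packing of Lemma~\ref{lem:no} records an arbitrary computation, so we cannot expect it to have coordinates.
We build a matroid from it directly, first on each sheet and then on the whole space.
For any set $S$, let $m(S)$ be the smaller of $k$ and the number of legs met by the ordinary points of $S$.
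This is a matroid rank function.

\begin{lemma}\label{lem:cone}
Let $V$ be a set of ordinary points with a packing whose blocks are rainbow, and let $s$ be a further point.
Call $S\subseteq V+s$ \emph{balanced} if $s\notin S$, $S$ is rainbow, and either $|S|\le k$ or $S$ lies in a block.
Put $r(S)=m(S)$ if $S$ is balanced, and $r(S)=m(S)+1$ otherwise.
Then $r$ is the rank function of a simple matroid.
\end{lemma}

\begin{proof}
The empty set is balanced, and subsets of balanced sets are balanced, so $r(\emptyset)=0$ and $r$ is monotone.
If $S$ is balanced and $m(S+x)>m(S)$, then $S+x$ is rainbow with at most $k$ points, so it is balanced.
This gives (M1).

For (M2), let $x,y\notin S$ with $r(S+x)=r(S+y)=r(S)$.
Neither point raises $m$, so $m(S+x+y)=m(S)$. If $S$ is unbalanced we are done.
Otherwise $S+x$ and $S+y$ are balanced, and $|S|\ge k$ because $m$ did not rise.
The two sets then lie in blocks that share $k$ points, hence in the same block. So $S+x+y$ is balanced.
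Finally, every pair has rank $2$ because $k\ge2$. \qed
\end{proof}

\begin{lemma}\label{lem:model}
If $G(x_0)$ is not true, $\Lambda$ holds in a simple matroid of rank at most $d+1$.
\end{lemma}

\begin{proof}
Give $H_0$ the packing of Lemma~\ref{lem:no}.
Give $H_f^1$ and $H_f^2$ copies of its restriction to $\dom f$, discarding blocks left with at most $k$ points.
Lemma~\ref{lem:cone} gives a rank function $r_H$ on each sheet $H$, with $s_H$ as the further point.
A set of more than $k$ points lies in a block exactly when all its $(k+1)$-subsets satisfy $R$.
Since each $f$ preserves legs and $R$, each link preserves ranks when extended by sending tip to tip.

We define several matroids on the set of all points. The first keeps the sheets apart:
\[ r_*(S)=\sum_H r_H(S\cap H)+(\text{number of centers in }S). \]
The others describe the view from a center. For a link $\lambda$, let $V_\lambda$ consist of the ordinary points
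of all sheets except the source of $\lambda$, with the union of their packings.
Let $\pi_\lambda$ apply $\lambda$ to the ordinary points of its source and fix the other ordinary points.
Let it discard $t_\lambda$, and send every other center and every tip to a single new point $s$.
Define $r_\lambda(S)$ to be the rank of $\pi_\lambda(S)$ in the matroid that Lemma~\ref{lem:cone} gives on $V_\lambda+s$.
Then $r_\lambda$ is a matroid rank function that agrees with $r_H$ on each sheet $H$.
Moreover $r_\lambda=m+\alpha_\lambda$, where $\alpha_\lambda$ is monotone with values in $\{0,1\}$.
We need two observations.

\medskip\noindent
(i) \emph{If $S$ spans $x$ in $r_*$, then $S$ spans $x$ in every $r_\lambda$.}
If $x\notin S$, then $x$ lies in a sheet $H$ and is spanned by $S\cap H$ in $r_H$, which agrees with $r_\lambda$.

\medskip\noindent
(ii) \emph{If $\alpha_\lambda(S)=\alpha_\mu(S)=0$ for links $\lambda\ne\mu$, then $r_*(S)=m(S)$.}
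Both $\pi_\lambda(S)$ and $\pi_\mu(S)$ are balanced.
Every tip or center is sent to $s$ by at least one of the two maps, so all points of $S$ are ordinary.
Two points of $S$ on one leg would have to be identified by both maps.
This is impossible, as $\lambda$ and $\mu$ join different pairs of sheets. So $S$ is rainbow.
If $|S|\le k$, then $r_*(S)=|S|=m(S)$.
Otherwise each of the two images lies in a block, hence in one sheet.
If $S$ met two sheets, both $\lambda$ and $\mu$ would have to join them.
So $S$ lies in one sheet, and $r_*(S)=r_\lambda(S)=m(S)$.

\medskip
The required matroid is
\[ r(S)=\min\bigl(r_*(S),\ 1+\min_\lambda r_\lambda(S)\bigr). \]
Clearly $r(\emptyset)=0$, and (M1) passes to minima.
For (M2), suppose $r(S+x)=r(S+y)=r(S)=v$.
Any of the functions $r_*$ and $1+r_\lambda$ that takes the value $v$ at $S+x$ or at $S+y$ also takes it at $S$,
since it is monotone and at least $r$.

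If $r_*(S+x)=v$, then by (i) the set $S$, and hence $S+y$, spans $x$ in $r_*$ and in every $r_\lambda$.
So $r(S+x+y)=r(S+y)=v$. The case $r_*(S+y)=v$ is symmetric.
Otherwise there are links $\lambda$ and $\mu$ with
\[ r_\lambda(S+x)=r_\lambda(S)=v-1=r_\mu(S)=r_\mu(S+y). \]
It suffices to show that $r_\lambda(S+x+y)=v-1$. If $\lambda=\mu$, this is (M2) for $r_\lambda$.
If $\lambda\ne\mu$, note that $\alpha_\lambda(S)=\alpha_\mu(S)$.
This value cannot be $0$, since (ii) would give $r_*(S)=v-1<r(S)$. So it is $1$.
Neither $x$ nor $y$ raises $m(S)$, and therefore $r_\lambda(S+x+y)=m(S)+1=v-1$.
Thus $r$ is a matroid rank function.

The rank is at most $k+2=d+1$, because $r_\lambda\le k+1$.
Every pair has $r_*=2$ and $r_\lambda\ge1$ for all $\lambda$, so the matroid is simple.
On a sheet $H$ we have $r=r_H$, which verifies the literals of types 1, 2 and 5.
A set $I+s_H+t_\lambda$ of type 3 has $r_*=k+2$ and $r_\mu\ge r_H(I+s_H)=k+1$ for all $\mu$, so it is independent.
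A triple $\{t_\lambda,e,e'\}$ of type 4 has $r_\lambda=1$, so it is dependent.
The pairs of type 4 are independent by simplicity. \qed
\end{proof}

\subsection{Asymptotics}

\begin{theorem}[Incidence Lower Bound]\label{thm:inc}
Fix $d\ge3$ and $\varepsilon>0$. Consider a deterministic word-RAM algorithm that, given $n$ literals in dimension $d$,
\begin{enumerate}
\item reports a contradiction whenever saturation refutes them, and
\item never reports a contradiction when they hold in a simple matroid of rank at most $d+1$.
\end{enumerate}
Then the algorithm does not run in time $O(n^{d-1-\varepsilon})$.
\end{theorem}

\begin{proof}
Let $k=d-1$ and assume $\varepsilon<1$. Take any language decidable in time $O(N^k)$.
Given an input, build $\Lambda$ in time $\Ot(N)$.
By Lemmas~\ref{lem:simulate}, \ref{lem:refute} and~\ref{lem:model}, the algorithm reports a contradiction on $\Lambda$
exactly when the input is in the language.
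If it ran in time $O(n^{k-\varepsilon})$, every such language would be decidable in time $O(N^{k-\varepsilon/2})$,
contrary to Lemma~\ref{lem:hierarchy}. \qed
\end{proof}

\begin{corollary}
For fixed $d\ge3$, the optimal exponent for the algorithms of Theorem~\ref{thm:inc} lies between $d-1$ and $d+2$.
\end{corollary}

In general position, by contrast, the exponent is at most $3$ for every $d$~\cite{selsam}.
Our models are simple, so the lower bound also applies to algorithms that assume all terms to be distinct.
We have not determined where between $d-1$ and $d+2$ the optimal exponent lies.

\section{Related Work}

Selsam and Han~\cite{selsam} introduced $k$-equivalence relations for use in geometry provers.
The associated packings are the generalized partitions of Hartmanis~\cite{hartmanis}, and sequences of such
relations of increasing arity were studied by Szmielew~\cite{szmielew}.
Matroid-based incidence provers go back to Michelucci and Schreck~\cite{michelucci}
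and have been used in dimensions $3$ to $5$~\cite{schreck}.
Theorem~\ref{thm:inc} covers any prover that is sound for matroids and exhaustively propagates upper and lower bounds
on ranks through the rank axioms.
Such propagation subsumes saturation, because our two implications express the inequalities
$r(X+a)\le r(X)+r(\{a\})$ and $r(X+a)+r(X+b)\ge r(X)+r(X+a+b)\ge r(X)+r(X-c+a+b)$.

The use of the time hierarchy to prove polynomial lower bounds for concrete problems follows
Adachi, Iwata and Kasai~\cite{adachi}.
The closest result of this kind that we know is due to Berkholz~\cite{berkholz}, who showed that
$k$-consistency for constraint satisfaction requires time $n^{\Omega(k)}$.
His upper and lower exponents differ by a constant factor.
Ours coincide in Theorem~\ref{thm:sym} and differ by an additive constant in Theorem~\ref{thm:inc}.

That circuits with data-dependent evaluation order can simulate a RAM with polylogarithmic overhead is due to
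Heath, Kolesnikov and Ostrovsky~\cite{tristate} and to Heath~\cite{heath}.
Lemma~\ref{lem:simulate} is a translation-invariant version of their idea, and its routing step is the classical
packing argument for butterfly networks~\cite{leighton}.
The matroids of Lemma~\ref{lem:cone} are close relatives of spikes, which have been used for lower bounds in the
rank-oracle model~\cite{geelen}.
The rank formula in Lemma~\ref{lem:model} extends the lift of Higgs~\cite{higgs} from one quotient to several at once.

\end{document}
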